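# Spherical Designs of Near-Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sellke showed that a spherical spin glass without external field has exponentially many nearly orthogonal near-ground states. We ask whether near-ground states can be exactly equidistributed. Fix $t\ge2$ and let the dimension $N$ grow. We prove that the near-ground states contain a spherical $t$-design if and only if the model has no interactions of degree at most $t$, and that $O(N^{t-1})$ equally weighted points then suffice. For an arbitrary mixture, the best energy of a $t$-design is the ground state energy of the model with these interactions deleted.

The proof combines two results, each sharp up to constants. If the lowest degree present is $p\ge2$, the Hamiltonian can be coupled with $cN^{p-1}$ independent uniform points so that all of them are near-ground states. For large fixed $L$, a sample of $LN^{t-1}$ independent uniform points becomes an exact $t$-design after each point is moved by relative distance $O(L^{-1/2})$.

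## 1 Introduction

Let $\mathcal S_N\subset\mathbb R^N$ be the sphere of radius $\sqrt N$, with uniform probability measure $\mathrm{vol}$. The mixed $p$-spin Hamiltonian is
$$H_N(\sigma)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^N g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
with independent standard Gaussian coefficients and $\sum_p2^p\gamma_p^2<\infty$. Its covariance is $N\xi(R(\sigma,\sigma'))$, where $\xi(q)=\sum_p\gamma_p^2q^p$ is the **mixture** and $R(\sigma,\sigma')=\langle\sigma,\sigma'\rangle/N$ is the **overlap**. We split $H_N=H_{\le t}+H_{>t}$ according to degree and write $\xi_{>t}$ for the mixture of $H_{>t}$.

**Theorem 1.1** ([CS17, JT17]). *For $\xi\ne0$, the quantity $\frac1N\mathbb E\max_{\mathcal S_N}H_N$ converges to*
$$\mathcal Q(\xi)=\min_{\hat\alpha}\ \frac12\Big\{\xi'(0)\hat\alpha(0)+\int_0^1\xi''(q)\hat\alpha(q)\,dq+\int_0^1\frac{dq}{\hat\alpha(q)}\Big\}.$$
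*The minimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$, and it is attained.*

Set $\mathcal Q(0)=0$. Call $\sigma\in\mathcal S_N$ an **$\varepsilon$-near-ground state** if $H_N(\sigma)\ge(\mathcal Q(\xi)-\varepsilon)N$.

When $\gamma_1=0$, Huang and Sellke [HS23] construct $e^{cN}$ nearly orthogonal near-ground states, and extract from them $c'N$ exactly orthogonal ones. This suggests that near-ground states are spread evenly over the sphere. However, both families could lie in one hemisphere. The classical exact notion of even spreading is the following.

**Definition 1** ([DGS77]). A probability measure $\mu$ on $\mathcal S_N$ is a **weighted $t$-design** if $\int P\,d\mu=\int P\,d\mathrm{vol}$ for all polynomials $P$ of degree at most $t$. A tuple $(y_1,\dots,y_k)$ is a **$t$-design** if its empirical measure has this property.

For which $t$ do the near-ground states contain a $t$-design?

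### 1.1 Main Results

Throughout, $N$ is large and all parameters other than $N$ and $k$ are fixed. The constant in "probability $1-e^{-cN}$" may depend on the fixed parameters.

**Theorem 1.2.** *For every mixture $\xi$ and integer $t\ge2$ there is $C=C(\xi,t)$ such that, for each $\varepsilon\in(0,1)$, the following hold with probability $1-e^{-cN}$.*

1. *There is a $t$-design $(y_1,\dots,y_k)$ with $k\le CN^{t-1}/\varepsilon$ and*
$$\min_{i\le k}\tfrac1NH_N(y_i)\ge\mathcal Q(\xi_{>t})-\varepsilon.$$
2. *Every weighted $t$-design $\mu$ satisfies $\frac1N\int H_N\,d\mu\le\mathcal Q(\xi_{>t})+\varepsilon$.*

**Corollary 1.3.** *Let $t\ge2$. If $\gamma_1=\dots=\gamma_t=0$, then for every $\varepsilon>0$ the $\varepsilon$-near-ground states contain a $t$-design of size $O(N^{t-1})$. Otherwise, for small $\varepsilon$, they support no weighted $t$-design. Both statements hold with probability $1-e^{-cN}$.*

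*Proof.* It remains to see that $\mathcal Q(\xi_{>t})<\mathcal Q(\xi)$ when $\xi_{>t}\ne\xi$. Take the minimizer for $\xi$ in Theorem 1.1. Since it is positive, deleting a nonzero term of $\xi$ strictly lowers the functional. ∎

Thus for $p\ge3$, the near-ground states of the pure $p$-spin model contain a design of strength $p-1$ and none of strength $p$. A dual consequence is that truncation is asymptotically the best uniform approximation of a spin glass.

**Corollary 1.4.** *For $t\ge2$, in probability,*
$$\frac1N\min_{\deg P\le t}\ \max_{\mathcal S_N}|H_N-P|\longrightarrow\mathcal Q(\xi_{>t}).$$

*Proof.* Taking $P=H_{\le t}$ gives the upper bound. Apply Theorem 1.2(1) to $H_N$ and to $-H_N$. Every $P$ of degree at most $t$ has the same average over the two resulting designs. So the two averages of $H_N-P$ differ by at least $2(\mathcal Q(\xi_{>t})-\varepsilon)N$. ∎

Theorem 1.2 comes from two results about independent points. By symmetry, a randomly chosen ground state is uniform on the sphere once the disorder is averaged out. The first result determines how many near-ground states can be *jointly* uniform.

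**Theorem 1.5.** *Fix $\xi$ and an integer $j\ge1$. Let $x_1,\dots,x_k$ be independent and uniform on $\mathcal S_N$.*

1. *For each $\varepsilon>0$ there is $c>0$ such that if $k\le cN^j$, some coupling of $(x_i)$ with $H_N$ satisfies*
$$\mathbb P\Big(\min_{i\le k}\tfrac1NH_N(x_i)\ge\mathcal Q(\xi_{>j})-\varepsilon\Big)\ge1-e^{-cN}.$$
2. *For every $k$ and every coupling,*
$$\frac1{kN}\mathbb E\sum_{i=1}^kH_N(x_i)\le\mathcal Q(\xi_{>j})+\sqrt{j\xi(1)N^{j-1}/k}+o_N(1).$$

The optimal energy is therefore a staircase in $k$, equal to $\mathcal Q(\xi_{>j})$ for $N^{j-1}\ll k\ll N^j$. The second result does not involve spin glasses.

**Theorem 1.6.** *For every $t\ge2$ there are $C_t,c_t>0$ with the following property. Fix $L>0$, let $k=\lceil LN^{t-1}\rceil$, and let $x_1,\dots,x_k$ be independent and uniform on $\mathcal S_N$. With probability $1-e^{-cN}$:*

1. *If $L\ge C_t$, some $t$-design $(y_1,\dots,y_k)$ satisfies $\max_i|y_i-x_i|\le C_t\sqrt{N/L}$.*
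2. *Every $t$-design $(y_1,\dots,y_k)$ satisfies $\frac1k\sum_i|y_i-x_i|\ge c_t\sqrt{N/(1+L)}$.*

**Remark 1.7.** The energy in Theorem 1.2 is sharp for every $t\ge2$. The order $N^{t-1}$ is optimal for $t=2$, since a $2$-design spans $\mathbb R^N$. For $t\ge3$, Theorem 1.6(2) shows that it is optimal among small perturbations of independent points. We do not prove that it is optimal among all designs of near-ground states, and in one case it is not. If $\xi$ is even and $t$ is odd, adding antipodes to a $(t-1)$-design gives a $t$-design with $O(N^{t-2})$ points.

### 1.2 Previous Work on Near-Ground States and Designs

Many nearly orthogonal near-maximizers were obtained in [Cha14, DEZ15] for superconcentrated Gaussian fields, and in [AC18, Sub18, HS23] for spherical spin glasses. The free energy of a fixed number of replicas is also known [Ko18, Che26]. These results control overlaps to a fixed precision or, in [HS23], make $c'N$ points exactly orthogonal. A $t$-design must satisfy on the order of $N^t$ exact identities. We know of no earlier construction of designs of strength at least two from near-ground states.

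The scale $N^{p-1}$ in Theorem 1.5 is the storage capacity of $p$-body Hopfield networks [New88]. There the couplings are built from the patterns, while here they must keep their Gaussian law.

In fixed dimension, designs of optimal order were found in [BRV13] by moving points under a topological degree argument. For fixed $t$ and large $N$, the lower bound of [DGS77] has order $N^{\lfloor t/2\rfloor}$. Dillon [Dil25] builds designs supported on $O_t(N^{t-1})$ points from $t$-wise independent sets. Theorem 1.2 attains this order with equal weights and inside a set of exponentially small volume.

## 2 Outline and Preliminaries

### 2.1 Proof Outline for Theorem 1.2

**Selecting independent points.** We first find a measure on near-ground states whose harmonic moments are very small. The tools are resampling of the disorder and the Hermite expansion, as in [Cha14], combined with rotation invariance. Averaging over many states improves concentration, a principle used in [Sub18] and [HS23, Section 5.2]. It shows that the harmonic part of the Hamiltonian reaches near-ground-state energy on any given large set, except with probability $e^{-cN^p}$, where $p$ is the lowest degree. This speed is the one conjectured in [HS23] for the lower tail of the ground state. It lets us choose $cN^{p-1}$ near-ground states one at a time, with a union bound over all earlier choices.

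**Rounding to a design.** We run $k$ Brownian motions on the sphere, correlated so that the noise does not move their empirical moments. As in discrepancy walks [LM15, BDG19], the noise is confined to a subspace. We choose its covariance so that each point remains an exact spherical Brownian motion, and then the moment errors decay exponentially. The construction needs a well-conditioned Jacobian. The correlations are weak enough that this can be proved as if the points were independent.

### 2.2 Concentration Estimates

**Proposition 2.1** ([HS23, Section 2.3]). *For each $\xi$ there is $C$ such that, for every $\varepsilon>0$, the following holds with probability $1-e^{-cN}$. We have $|\max_{\mathcal S_N}H_N-N\mathcal Q(\xi)|\le\varepsilon N$, and throughout the ball of radius $\sqrt N$,*
$$|H_N|\le CN,\qquad|\nabla H_N|\le C\sqrt N,\qquad\|\nabla^2H_N\|_{\rm op}\le C.$$

### 2.3 Spherical Harmonics

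See [AH12] for the following facts. Let $V_\ell\subset L^2(\mathrm{vol})$ be the space of spherical harmonics of degree $\ell$, of dimension $d_\ell\le N^\ell$. The spherical Laplacian $\Delta$ acts on $V_\ell$ as $-\lambda_\ell$, where $\lambda_\ell=\ell(\ell+N-2)/N$. Let $\Phi_\ell(x)\in V_\ell$ represent evaluation at $x$. Then
$$\langle\Phi_\ell(x),\Phi_\ell(y)\rangle=d_\ell\,G_\ell(R(x,y)),\qquad G_\ell(q)=\mathbb E\big(q+i\sqrt{1-q^2}\,\omega\big)^\ell,$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

If $R$ is the overlap of two independent uniform points, then $R$ and $\omega$ are sub-Gaussian at scale $N^{-1/2}$. Hence
$$(\mathbb E|G_\ell(R)|^m)^{1/m}\le C_\ell(m/N)^{\ell/2},\qquad|G_\ell(0)|\le C_\ell N^{-\ell/2}.\tag{2.1}$$
Also $q^p=\sum_{\ell\le p}c_{p,\ell}G_\ell(q)$ with $c_{p,\ell}\ge0$ and $\sum_\ell c_{p,\ell}=1$. Comparing leading coefficients gives $c_{p,p}\to1$.

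Consider a centered Gaussian field with covariance $Nf(R)$, where $f$ is a nonnegative combination of the $G_\ell$. Since $|G_\ell'|\le G_\ell'(1)$ on $[-1,1]$, Sudakov–Fernique comparison with a linear field gives
$$\text{expected maximum}\ \le N\sqrt{f'(1)}.\tag{2.2}$$
Finally, polynomials of degree at most $t$ satisfy $\|h\|_4\le C(t)\|h\|_2$, uniformly in $N$ [Bec92].

For $x=(x_1,\dots,x_k)\in\mathcal S_N^k$, define the **moment error**
$$M_t(x)=\sum_{i=1}^k\sum_{\ell=1}^t\Phi_\ell(x_i)\in V_1\oplus\dots\oplus V_t.$$
Then $x$ is a $t$-design exactly when $M_t(x)=0$. For independent uniform points,
$$\mathbb E|M_t(x)|^2=k(d_1+\dots+d_t)\le tkN^t.\tag{2.3}$$

## 3 Independent Near-Ground States: Proof of Theorem 1.5

*Proof of Theorem 1.5(2).* We have
$$\sum_iH_N(x_i)\le k\max H_{>j}+k\int H_{\le j}\,d\mathrm{vol}+\langle H_{\le j},M_j(x)\rangle_{L^2(\mathrm{vol})}.$$
The middle term has mean zero. Since $\mathbb E\|H_{\le j}\|_2^2\le N\xi(1)$, Cauchy–Schwarz and (2.3) bound the mean of the last term by $(j\xi(1)kN^{j+1})^{1/2}$. Divide by $kN$. ∎

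The rest of the section proves part (1). Put $p=j+1$, $H=H_{>j}$ and $E=\mathcal Q(\xi_{>j})$. It suffices to couple the points with $H$. We then take $H_{\le j}$ independent of both, and a union bound gives $\max_i|H_{\le j}(x_i)|\le\varepsilon N$ with probability $1-e^{-cN}$.

We may assume $\xi_{>j}\ne0$ and $\varepsilon<1/2$. Constants implicit in $O(\varepsilon)$ depend only on $\xi$ and $j$. Other constants may also depend on $\varepsilon$.

Choose $\bar p$ with $\sum_{\ell>\bar p}\ell\gamma_\ell^2\le\varepsilon^2$. For each $p\le\ell\le\bar p$, keep the $V_\ell$-component of the degree-$\ell$ term of $H$, and let $\widehat H$ be the sum of these components. The remainder $H-\widehat H$ is independent of $\widehat H$. It has covariance $Nf(R)$ with $f'(1)\le\varepsilon^2+o(1)$, because $c_{\ell,\ell}\to1$. By (2.2) and Borell–TIS,
$$\max|H-\widehat H|\le2\varepsilon N\quad\text{with probability }1-e^{-cN}.\tag{3.1}$$

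Write $\widehat H(\sigma)=\langle g,\varphi(\sigma)\rangle$, where $g$ is a standard Gaussian vector in $V_p\oplus\dots\oplus V_{\bar p}$ and
$$\varphi(\sigma)=\sum_{\ell=p}^{\bar p}\big(N\gamma_\ell^2c_{\ell,\ell}/d_\ell\big)^{1/2}\Phi_\ell(\sigma).$$
The orthogonal group acts isometrically on this space and fixes no nonzero vector. The map $\varphi$ is equivariant, and $|\varphi|^2\le N\xi(1)$.

We will use the following two propositions.

**Proposition 3.1.** *There are a constant $K$ and a random probability measure $\mu$ on $\mathcal S_N$, coupled with $g$, such that $\mathbb E\mu=\mathrm{vol}$ and, with probability at least $3/4$,*
$$\int\widehat H\,d\mu\ge(E-O(\varepsilon))N,\qquad\Big|\int\varphi\,d\mu\Big|\le KN^{1-p/2}.$$

**Proposition 3.2.** *There is $c>0$ such that every deterministic Borel set $B\subset\mathcal S_N$ with $\mathrm{vol}(B)\ge1-N^{-p}$ satisfies*
$$\mathbb P\big(\sup\nolimits_B\widehat H\ge(E-O(\varepsilon))N\big)\ge1-e^{-cN^p}.$$

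### 3.1 A Well-Spread Measure on Near-Ground States

*Proof of Proposition 3.1.* First let $p=2$. By [HS23, Section 5.2], with probability tending to one there are $m\ge c'N$ exactly orthogonal points of $\mathcal S_N$ at which $H\ge(E-\varepsilon)N$. Let $\mu$ be uniform on them, and let $\mu=\mathrm{vol}$ if they do not exist. Making the selection in a Haar-random coordinate system ensures $\mathbb E\mu=\mathrm{vol}$. The energy bound follows from (3.1). By (2.1),
$$\Big|\int\varphi\,d\mu\Big|^2\le CN(m^{-1}+N^{-1})=O(1).$$

Now let $p\ge3$. Put $\beta=\varepsilon^{-1}\log(3/\varepsilon)$ and $\rho=1-\varepsilon$. Let
$$F(g)=\frac1\beta\log\int e^{\beta\langle g,\varphi(\sigma)\rangle}\,d\mathrm{vol}(\sigma),$$
and let $\nu_g$ be the associated Gibbs measure, so that $\nabla F(g)=\int\varphi\,d\nu_g$. With $\tilde g$ an independent copy of $g$, define
$$g'=\rho g+\sqrt{1-\rho^2}\,\tilde g,\qquad\mu=\mathbb E[\nu_{g'}\mid g].$$
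Rotation invariance gives $\mathbb E\mu=\mathrm{vol}$.

*Energy.* A cap of radius $\varepsilon\sqrt N$ has volume at least $(\varepsilon/3)^N$. So Proposition 2.1 and (3.1) give $F\ge(E-O(\varepsilon))N$ with probability $1-e^{-cN}$. Jensen's inequality gives $F\ge0$ always. Since $F$ is convex and $F(0)=0$,
$$\mathbb E\int\widehat H\,d\mu=\rho\,\mathbb E\langle g',\nabla F(g')\rangle\ge\rho\,\mathbb EF\ge(E-O(\varepsilon))N.$$
Moreover $\mathbb E\max\widehat H\le\mathbb E\max H$. Hence the nonnegative variable $\max\widehat H-\int\widehat H\,d\mu$ has mean $O(\varepsilon)N$. Markov's inequality, Proposition 2.1 and (3.1) give the energy bound with probability at least $7/8$.

*Moments.* The Hermite expansion of $\nabla F$ gives
$$\mathbb E\Big|\int\varphi\,d\mu\Big|^2=\sum_{m\ge1}\frac{\rho^{2(m-1)}}{(m-1)!}\,|\mathbb E\nabla^mF|^2.\tag{3.2}$$
Each tensor $\mathbb E\nabla^mF$ is rotation invariant. In particular the term $m=1$ vanishes.

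The tensor $\nabla^mF$ is $\beta^{m-1}$ times the $m$th cumulant of $\varphi$ under $\nu_g$. By the moment–cumulant formula, it is an integral of tensors $v=\varphi(\sigma^1)\otimes\dots\otimes\varphi(\sigma^m)$ against a signed measure of total variation at most $\beta^{m-1}m^m$.

Let $\mathcal P$ denote averaging over a Haar orthogonal matrix $O$. It is the orthogonal projection onto invariant tensors. For $m\le N$, Hölder's inequality and (2.1) give
$$|\mathcal Pv|^2=\langle v,\mathcal Pv\rangle=\mathbb E_O\prod_{a=1}^m\langle\varphi(\sigma^a),\varphi(O\sigma^a)\rangle\le\big(CN(m/N)^{p/2}\big)^m.$$
Since $\mathcal P$ fixes $\mathbb E\nabla^mF$, it follows that
$$|\mathbb E\nabla^mF|^2\le\big(Cm^{2+p/2}N^{1-p/2}\big)^m.$$

The term $m=2$ of (3.2) is thus $O(N^{2-p})$. As $p\ge3$, the terms $3\le m\le C'\log N$ sum to $o(N^{2-p})$ for any fixed $C'$. By Parseval's identity, the remaining terms sum to at most $\rho^{2C'\log N-2}N\xi(1)$. This is also $o(N^{2-p})$ for large $C'$. Markov's inequality gives the moment bound with probability at least $7/8$. ∎

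*Proof of Proposition 3.2.* Since $\mathbb E\mu=\mathrm{vol}$, we have $\mu(B^c)\le8N^{-p}$ with probability at least $7/8$. Intersect this event with that of Proposition 3.1 and with $\{\max|\widehat H|\le CN\}$. The intersection has probability at least $1/2$. On it, the mean $b$ of $\varphi$ under $\mu(\,\cdot\mid B)$ satisfies
$$\langle g,b\rangle\ge(E-O(\varepsilon))N,\qquad|b|\le2KN^{1-p/2}.$$

Define
$$f(g)=\sup\big\{\langle g,b\rangle:\ b\in\overline{\mathrm{conv}}\,\varphi(B),\ |b|\le2KN^{1-p/2}\big\}.$$
Then $f\le\sup_B\widehat H$, and the median of $f$ is at least $(E-O(\varepsilon))N$. Also $f$ is $2KN^{1-p/2}$-Lipschitz. By Gaussian concentration, it falls $\varepsilon N$ below its median with probability at most $\exp(-\varepsilon^2N^p/(8K^2))$. ∎

### 3.2 Constructing the Coupling

*Proof of Theorem 1.5(1).* Partition $\mathcal S_N$, up to a null set, into at most $e^{CN}$ cells of positive volume and diameter at most $\varepsilon\sqrt N$. Let $\pi$ be the law of the sequence of cells occupied by $k$ independent uniform points. Call a cell **good** if $H\ge(E-C_*\varepsilon)N$ throughout it, where $C_*$ is a large constant independent of $\varepsilon$. Let $\mathcal G$ be the random set of good cells.

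We claim that for a small $c_0>0$, every set $\mathcal A$ of sequences with $\pi(\mathcal A)\ge e^{-c_0N}$ satisfies
$$\mathbb P(\mathcal G^k\cap\mathcal A\ne\emptyset)\ge1-e^{-cN},\tag{3.3}$$
with $c$ independent of $\mathcal A$.

For a sequence $w$ of at most $k$ cells, let $r(w)$ be the $\pi$-probability of $\mathcal A$ given the prefix $w$. If $w$ has length less than $k$, let $B(w)$ be the union of the cells $z$ with $r(wz)\ge(1-\frac1{2k})r(w)$. Averaging over $z$ gives
$$r(w)\le\mathrm{vol}(B(w))+\big(1-\tfrac1{2k}\big)r(w),\qquad\text{so}\qquad\mathrm{vol}(B(w))\ge\frac{r(w)}{2k}.$$

Suppose $r(w)\ge e^{-c_0N}/2$. If $c_0$ is small in terms of $\varepsilon$, concentration of measure shows that the $\varepsilon\sqrt N$-neighborhood of $B(w)$ has volume at least $1-N^{-p}$. There are at most $e^{CNk}$ prefixes. So if $k\le cN^{p-1}$ with $c$ small, the conclusion of Proposition 3.2 holds for all these neighborhoods at once, with probability $1-e^{-cN}$. By (3.1) and the gradient bound of Proposition 2.1, each such $B(w)$ then contains a good cell.

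Start from the empty sequence and repeatedly append a good cell of $B(w)$. Since $(1-\frac1{2k})^k\ge\frac12$, the value $r(w)$ stays at least $e^{-c_0N}/2$. After $k$ steps it is positive, so $w\in\mathcal A$. This proves (3.3).

After decreasing $c$, every set $\mathcal A$ therefore satisfies
$$\pi(\mathcal A)\le\mathbb P(\mathcal G^k\cap\mathcal A\ne\emptyset)+e^{-cN}.$$
By Strassen's theorem [Str65], which on finite spaces is max-flow min-cut, this is the condition for a coupling of $\mathcal G$ and $w\sim\pi$ with $\mathbb P(w\in\mathcal G^k)\ge1-e^{-cN}$. Given $(\mathcal G,w)$, sample $H$ from its conditional law given $\mathcal G$. Independently sample each $x_i$ uniformly in the $i$th cell of $w$. Both marginals are correct, and rescaling $\varepsilon$ finishes the proof. ∎

## 4 Rounding via Coupled Brownian Motions: Proof of Theorem 1.6

In this section, constants depend only on $t$, except that rates in probability bounds may depend on $L$. Write $V=V_1\oplus\dots\oplus V_t$ and $M=M_t$.

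The tangent space of $\mathcal S_N^k$ at $x$ is $T_x=\bigoplus_ix_i^\perp$. Blocks of operators refer to this decomposition. Let $J=(J_1,\dots,J_k):T_x\to V$ be the differential of $M$. Then $J_i^*P=\nabla_{\rm sp}P(x_i)$ is the spherical gradient.

Invariance under the stabilizer of $x_i$ shows that $J_i^*J_i$ is scalar. Its trace is $\sum_{\ell\le t}d_\ell\lambda_\ell$, so
$$\|J_i\|_{\rm op}^2\le C_0N^{t-1}.\tag{4.1}$$

**Definition 2.** A random $x\in\mathcal S_N^k$ is **sub-independent** if each $x_i$ is uniform and
$$\mathbb E\prod_if_i(x_i)\le\prod_i\|f_i\|_2$$
for all bounded measurable $f_i\ge0$.

We defer the proof of the next proposition to Subsection 4.3.

**Proposition 4.1.** *There are $\kappa,C>0$ such that if $L\ge C$ and $x$ is sub-independent, then $JJ^*\succeq2\kappa kI$ with probability $1-e^{-cN}$. The bound is uniform over the law of $x$.*

### 4.1 The Coupled Process

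Set $\theta=C_0/(\kappa L)$, and take $L$ large enough that $\theta\le1/12$.

**Lemma 4.2.** *On the open set $\{x:JJ^*\succ\kappa kI\}$ there is a smooth family of operators $S:T_x\to T_x$ such that, for every $i$,*
$$JS=0,\qquad(SS^*)_{ii}=I,\qquad SS^*\preceq2I,\qquad\big((S-I)(S-I)^*\big)_{ii}\preceq6\theta I.$$

*Proof.* Let $\Pi=J^*(JJ^*)^{-1}J$ be the projection onto $(\ker J)^\perp$. By (4.1), $\Pi_{ii}\preceq\theta I$.

For symmetric block-diagonal $A$, let $\mathcal L(A)$ be the block-diagonal part of $\Pi A+A\Pi-\Pi A\Pi$. We have $(\Pi A)_{ii}=\Pi_{ii}A_{ii}$ and $-\|A\|\Pi\preceq\Pi A\Pi\preceq\|A\|\Pi$. Hence $\|\mathcal L(A)\|\le3\theta\|A\|$ in operator norm.

The equation $A-\mathcal L(A)=I$ thus has a unique solution. It is smooth in $x$, and
$$\|A-I\|\le\frac{3\theta}{1-3\theta}\le4\theta.$$
Put $S=(I-\Pi)A^{1/2}$. Then $JS=0$ and $SS^*\preceq\frac43I$. The block-diagonal part of $SS^*$ is $A-\mathcal L(A)=I$. Finally,
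$$(S-I)(S-I)^*\preceq2(A^{1/2}-I)^2+2\Pi A\Pi,$$
and the diagonal blocks of the right side are at most $(32\theta^2+\frac83\theta)I\preceq6\theta I$. ∎

Choose a smooth $\vartheta:\mathcal S_N^k\to[0,\pi/2]$ that vanishes where $JJ^*\succeq2\kappa kI$ and equals $\pi/2$ near the complement of the open set in Lemma 4.2. Let $I_T$ be the projection of $\mathbb R^{Nk}$ onto $T_x$, and extend $S$ by zero on $T_x^\perp$.

Let $W,W'$ be independent standard Brownian motions in $\mathbb R^{Nk}$, and put $\eta=\frac{N-1}{2N}$. Starting from independent uniform points, solve
$$dx=dY-\eta x\,ds,\qquad dY=\cos\vartheta\;S\,dW+\sin\vartheta\;I_T\,dW'.\tag{4.2}$$
The coefficients are smooth. The covariance rate of $Y$ is $\Sigma=\cos^2\vartheta\,SS^*+\sin^2\vartheta\,I_T$. It satisfies $\Sigma\preceq2I_T$, and $\Sigma_{ii}$ is the projection onto $x_i^\perp$. So the solution stays in $\mathcal S_N^k$, and each $x_i$ is a spherical Brownian motion in the joint filtration.

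The next lemma is a martingale form of Hölder's inequality for correlated Gaussians [CDP15].

**Lemma 4.3.** *For every $T\ge0$, the configuration $x(T)$ is sub-independent.*

*Proof.* The marginals are uniform, so by approximation we may take the $f_i$ smooth and positive. Let $u_i(s,\cdot)=e^{(T-s)\Delta/2}f_i^2$ and $U_i=u_i(s,x_i(s))$. Then $dU_i=U_i\langle v_i,dY_i\rangle$ with $v_i=\nabla_{\rm sp}\log u_i$. By Itô's formula, $\prod_iU_i^{1/2}$ has drift
$$\Big(\frac18\langle v,\Sigma v\rangle-\frac14\sum_i|v_i|^2\Big)\prod_iU_i^{1/2}\le0.$$
Independence at time zero and Cauchy–Schwarz now give
$$\mathbb E\prod_if_i(x_i(T))\le\prod_i\int u_i(0,\cdot)^{1/2}\,d\mathrm{vol}\le\prod_i\|f_i\|_2.\qquad∎$$

### 4.2 Distance to the Set of Designs

*Proof of Theorem 1.6(1).* We run (4.2) until time $T=N$. We show that $x(T)$ is close both to a design and to an independent sample.

*The design.* Let $\Lambda$ act as $\lambda_\ell$ on $V_\ell$, so that $\Lambda\succeq\frac12I$ on $V$. Since $M$ is a sum of functions of single points and $JS=0$,
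$$dM=-\tfrac12\Lambda M\,ds+\sin\vartheta\;JI_T\,dW'.$$
Lemma 4.3 and Proposition 4.1 give $\mathbb P(\vartheta(x(s))\ne0)\le e^{-cN}$ for every $s$. By (4.1),
$$\frac d{ds}\mathbb E|M|^2\le-\frac12\mathbb E|M|^2+C_0kN^te^{-cN}.$$
Together with (2.3), this shows that with probability $1-e^{-cN}$, both $|M(x(T))|\le e^{-cN}$ and $JJ^*\succeq2\kappa kI$ at $x(T)$.

The first two derivatives of $M$ are bounded by a power of $N$. So $JJ^*\succeq\kappa kI$ within distance $N^{-C}$ of $x(T)$. Follow the flow
$$\dot y=-J(y)^*\big(J(y)J(y)^*\big)^{-1}M(x(T)),\qquad y(0)=x(T),$$
for unit time. It moves an exponentially small distance, so it remains in this neighborhood. Along it, $M$ decreases linearly to zero. The endpoint is an exact $t$-design.

*The independent sample.* By Lévy's criterion, $d\overline W=\cos\vartheta\,dW+\sin\vartheta\,dW'$ defines a standard Brownian motion. Hence the vectors
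$$z_i=\int_0^Te^{-\eta(T-s)}\,d\overline W_i$$
are independent centered Gaussians with scalar covariance $(1+O(1/N))I_N$. Solving (4.2) gives
$$x_i(T)-z_i=e^{-\eta T}x_i(0)+\int_0^Te^{-\eta(T-s)}\cos\vartheta\,\big((S-I_T)\,dW\big)_i-\int_0^Te^{-\eta(T-s)}\frac{x_ix_i^\top}N\,d\overline W_i.$$

The initial term is exponentially small. By Lemma 4.2, the quadratic variation of the first integral in any unit direction is at most $C\theta$. A union bound over a $\frac12$-net shows that its norm is at most $C\sqrt{\theta N}$ with probability $1-e^{-N}$.

The second integral has quadratic variation at most $C$, summed over all coordinates. The Hessian of $\cosh(\lambda|\cdot|)$ is at most $\lambda^2\cosh(\lambda|\cdot|)I$. Itô's formula and optimization in $\lambda$ therefore show that its norm exceeds $\sqrt{\theta N}$ with probability at most $2e^{-c\theta N}$.

Thus $\max_i|x_i(T)-z_i|\le C\sqrt{\theta N}$ with probability $1-e^{-cN}$. Projecting $z_i$ to $\mathcal S_N$ at most doubles its distance from $x_i(T)$. The projected points are independent and uniform, and $\theta=C_0/(\kappa L)$, so the claim follows. ∎

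*Proof of Theorem 1.6(2).* Let $E=\mathcal Q(q^t)>0$. Apply Theorem 1.5(1) to the pure $t$-spin model, with $j=t-1$ and $\varepsilon=E/2$. Split the points into $m\le C(1+L)$ groups small enough for that theorem. Couple the groups independently with pure $t$-spin Hamiltonians $H^1,\dots,H^m$, and put $P=\sum_lH^l$.

Each $x_i$ is independent of the Hamiltonians of the other groups, and $P$ has the law of $\sqrt m\,H^1$. So with probability $1-e^{-cN}$,
$$\min_iP(x_i)\ge\frac{EN}3,\qquad\int P\,d\mathrm{vol}\le\frac{EN}6,\qquad\max_{|\sigma|\le\sqrt N}|\nabla P(\sigma)|\le C\sqrt{mN}.$$
For any $t$-design $y$, we conclude that
$$\frac{EN}6\le\frac1k\sum_i\big(P(x_i)-P(y_i)\big)\le C\sqrt{mN}\cdot\frac1k\sum_i|x_i-y_i|.\qquad∎$$

### 4.3 Deferred Proof of Proposition 4.1

We use the small-ball method [KM15] with Gaussian smoothing as in [Oli16]. This argument tests the law of $x$ only against product functions, so sub-independence is enough.

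**Lemma 4.4.** *Let $U$ be a sum of finitely many spaces $V_\ell$, of total dimension $d$. Let $f:\mathbb R\to[0,1]$ be measurable, let $\tau,\lambda>0$, and put $f_\tau(u)=\mathbb Ef(u+\tau Z)$ with $Z$ standard Gaussian. Suppose $x$ is sub-independent and $k\ge d/(\tau\lambda)^2$. With probability at least $1-e^{-k\lambda^2/4}$, all $h\in U$ with $\|h\|_2\le1$ satisfy*
$$\frac1k\sum_if_\tau(h(x_i))\le\int f_\tau(h)\,d\mathrm{vol}+\lambda.$$

*Proof.* For $h'\in U$, let
$$\psi(h')=\lambda\sum_i\Big(f(h'(x_i))-\int f(h')\,d\mathrm{vol}\Big).$$
Sub-independence and Hoeffding's lemma give $\mathbb Ee^{\psi(h')}\le e^{k\lambda^2/4}$.

Let $\pi_h$ be the Gaussian measure on $U$ with mean $h$ and covariance $\tau^2I/d$. By Markov's inequality, $\int e^\psi d\pi_0\le e^{k\lambda^2/2}$ with the stated probability. On this event, the entropy inequality gives
$$\int\psi\,d\pi_h\le\mathrm{KL}(\pi_h\|\pi_0)+\log\int e^\psi d\pi_0\le\frac d{2\tau^2}+\frac{k\lambda^2}2\le k\lambda^2.$$
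Evaluation at any point $y$ has squared norm $d$ on $U$. So under $\pi_h$, the value $h'(y)$ is Gaussian with mean $h(y)$ and variance $\tau^2$. Dividing by $k\lambda$ gives the claim. ∎

*Proof of Proposition 4.1.* By the $L^4$–$L^2$ bound and Paley–Zygmund, there is $a=a(t)>0$ such that $\mathrm{vol}(|h|\ge\frac12)\ge5a$ whenever $\deg h\le t$ and $\|h\|_2=1$. We apply Lemma 4.4 twice.

First take $U=V_0\oplus\dots\oplus V_{t-1}$, $f=\mathbf 1_{\{|u|\le3/8\}}$ and $\lambda=a$. Choose $\tau$ with $\mathbb P(\tau|Z|\ge\frac18)\le a$. Then
$$\mathbf 1_{\{|u|\le1/4\}}-a\le f_\tau(u)\le\mathbf 1_{\{|u|<1/2\}}+a.$$
The lemma gives
$$\#\{i:|h(x_i)|\ge\tfrac14\|h\|_2\}\ge2ak\qquad\text{whenever }\deg h\le t-1.\tag{4.3}$$

Next put $b=\sqrt a/(8t)$. Take $U=V$, $f=\mathbf 1_{\{|u|\ge b\sqrt N/2\}}$ and $\lambda=a/4$. Let $\tau=\tau'\sqrt N$, where $\mathbb P(\tau'|Z|\ge b/4)\le a/4$. The same comparison and Chebyshev's inequality give
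$$\#\{i:|h(x_i)|>b\sqrt N\|h\|_2\}\le\Big(\frac{16}{b^2N}+\frac{3a}4\Big)k\le ak\qquad\text{for all }h\in V.\tag{4.4}$$
In both applications $d/(\tau\lambda)^2\le CN^{t-1}$. So for large $L$, both bounds hold with probability $1-2e^{-ck}$. Here $k\ge N$ because $t\ge2$.

Now let $P=\sum_{\ell=1}^tP_\ell\in V$ have norm one. Extend each $P_\ell\in V_\ell$ to a homogeneous harmonic polynomial. Put $\widetilde P=\sum_\ell\ell P_\ell$, so that $\|\widetilde P\|_2\le t$. By Euler's identity, on $\mathcal S_N$,
$$|\nabla_{\rm sp}P|^2=|\nabla P|^2-\widetilde P^2/N.$$
Also $\int|\nabla P|^2\,d\mathrm{vol}\ge\sum_\ell\lambda_\ell\|P_\ell\|_2^2\ge\frac12$.

By (4.4), the set $\mathcal I=\{i:|\widetilde P(x_i)|\le tb\sqrt N\}$ omits at most $ak$ indices. Each partial derivative $\partial_nP$ has degree at most $t-1$. So by (4.3), it has absolute value at least $\frac14\|\partial_nP\|_2$ at $ak$ or more of the points indexed by $\mathcal I$. Therefore
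$$|J^*P|^2\ge\sum_{i\in\mathcal I}\big(|\nabla P(x_i)|^2-t^2b^2\big)\ge\frac{ak}{16}\sum_{n=1}^N\|\partial_nP\|_2^2-\frac{ak}{64}\ge\frac{ak}{64}.$$
Take $\kappa=a/128$. ∎

## 5 Building the Design: Proof of Theorem 1.2

For part (2), every weighted $t$-design $\mu$ satisfies
$$\int H_N\,d\mu\le\max H_{>t}+\int H_{\le t}\,d\mathrm{vol}.$$
The last term is a centered Gaussian of variance at most $N\xi(1)$. Proposition 2.1 gives the claim.

For part (1), let $\delta>0$ be small, and take $L=1/\delta$ and $k=\lceil LN^{t-1}\rceil$. Below, $C$ depends only on $\xi$ and $t$. Apply Theorem 1.5(1) to the mixture $\xi_{>t}$, with $j=t$ and accuracy $\delta$. This is allowed because $k=o(N^t)$. With probability $1-e^{-cN}$, the resulting independent uniform points satisfy
$$D(x_i)\le2\delta N,\qquad\text{where }D=\max_{\mathcal S_N}H_{>t}-H_{>t}.$$
Theorem 1.6(1) supplies a $t$-design $y$, chosen measurably from $x$, with $|y_i-x_i|\le C\sqrt{\delta N}$ for all $i$.

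By Proposition 2.1, the second derivative of $D$ along every unit-speed geodesic is at most $C$. Since $D\ge0$, Taylor's theorem gives $|\nabla_{\rm sp}D|^2\le2CD$. Hence $\sqrt D$ is $C$-Lipschitz, and $D(y_i)\le C\delta N$ for every $i$.

Take $H_{\le t}$ independent of this construction. A union bound gives $\max_i|H_{\le t}(y_i)|\le\delta N$ with probability $1-e^{-cN}$. Altogether,
$$\min_iH_N(y_i)\ge(\mathcal Q(\xi_{>t})-C\delta)N.$$
Choosing $\delta$ to be a small multiple of $\varepsilon$ completes the proof. ∎
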